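# Direct versus two-step identification: $H_\infty$ divergence of over-parametrized output-error estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper compares two ways of fitting a rational model to a stable, finite-order, discrete-time system, initially at rest and observed in open loop with white Gaussian noise. The first is the output-error maximum likelihood method, with the likelihood maximized globally over all stable models of a fixed order. We prove that its $H_\infty$ error tends to infinity in probability whenever the model order exceeds the true one by two or more. With $n$ samples, the error is at least of order $\sqrt{\log n}$ for white noise inputs passed through a stable and stably invertible filter. It is at least $\sqrt n$, up to logarithms, for sufficiently rich periodic inputs with nonzero mean. The same bounds hold when Akaike's criterion selects the order from a fixed range containing such models. For the random inputs, a stability margin $\mu_n$, bounded by a negative power of $n$, restores consistency exactly when $n\mu_n/\log n\to\infty$.

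The second method projects a stable spline estimate onto the same model set. For the same random inputs, and hyperparameters tuned by marginal likelihood in a suitable compact box, its error is $O_P(n^{-1/2}\log^{3/2}n)$ for every fixed order not below the true one. At the true order and with white input, it is asymptotically equivalent to maximum likelihood.

*Key words:* linear system identification; prediction error methods; over-parametrization; robust identification; kernel-based methods; model order selection

## 1 Introduction

We study how a nominal model for robust control should be obtained from input-output records of a stable linear system. The classical scheme fits rational models by a prediction error method (PEM) and chooses their order by a criterion such as AIC [11]. Pillonetto and De Nicolao [15] proposed a two-step scheme: estimate the impulse response under a stable spline prior, then project the estimate onto the nominal models. In their simulations the stable spline estimate was much more accurate than PEM with AIC, even when the candidate models included the true system. They attributed this to small samples, neglected parameter uncertainty and local maxima of the likelihood. One might therefore expect the gap to close given enough data and an exact optimizer. We show that it becomes unbounded.

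Three lines of earlier work are relevant. The first is the convergence theory of PEM. It covers over-parametrized models, but it either assumes a compact, uniformly stable model set [10,11] or gives convergence of each impulse response coefficient separately [7].

The second concerns likelihood ratios under loss of identifiability. Hannan [6], whose work is the closest antecedent of ours, showed that pole-zero cancellation makes AIC overestimate ARMA orders; see also [5,21]. A superfluous sinusoid is known to gain about $2\log n$ in the likelihood ratio statistic [17], and noise is known to produce pole-zero pairs near the unit circle in Padé approximation [2]. These results do not determine the $H_\infty$ error of the fitted model.

The third concerns regularized estimators [4], their tuning by marginal likelihood [12,14] and their mean-square rates [16]. The related idea of estimating a high-order model and then reducing it is developed in [8,20,22].

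Our main result is that two superfluous orders make the global output-error estimate diverge in $H_\infty$, for every stable finite-order system and the inputs specified in Section 2. For white inputs the mechanism is as follows. Each spare pair of poles can choose among about $n$ frequencies, and it settles at distance of order $1/n$ from the unit circle. The resulting resonance has energy of order $(\log n)/n$, so it hardly affects prediction, but its height is of order $\sqrt{\log n}$. The leading term of the likelihood ratio does not reveal this, because much broader resonances of vanishing height also gain $(2+o(1))\log n$. The proof must resolve the gain of each resonance to within a bounded quantity.

For random inputs we also find the stability margin that removes the divergence. We then prove that the two-step scheme needs no margin.

The remainder is arranged as follows. Section 2 states the assumptions. Sections 3 and 4 treat the direct and the two-step estimate. Section 5 relates the results to the benchmarks of [15], and conclusions follow. All proofs are in the appendix.

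## 2 Preliminaries

A single-input single-output system with impulse response $f$, initially at rest, produces

$$y_t=\sum_{k=0}^{t}f_ku_{t-k}+v_t,\qquad t=0,\dots,n-1,\tag{1}$$

where the $v_t$ are independent $\mathbf N(0,\sigma^2)$ with $\sigma>0$. We write (1) as $y=Tf+v$ and set $RSS(g)=\|y-Tg\|^2$.

A sequence $g$ is identified with its transfer function $\sum_kg_k\zeta^k$. Its $H_\infty$ norm is $\|g\|_\infty=\sup_{|\zeta|=1}|\sum_kg_k\zeta^k|$. With the usual sequence norms, $\|g\|_2\le\|g\|_\infty\le\|g\|_1$.

For a list $P$ of $d$ complex poles, with repetitions allowed, let

$$V_P=\Big\{\frac{B(\zeta)}{\prod_{p\in P}(1-p\zeta)}:\ \deg B<d\Big\}.\tag{2}$$

The output-error model set $\mathcal M_d(\mu)$ consists of the real elements of the spaces $V_P$ for which $P$ is self-conjugate and lies in $|p|<1-\mu$. Thus $\mathcal M_d(0)$ contains all stable models of order at most $d$.

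We assume that $f\in\mathcal M_{d_0}(0)$, with $d_0\ge1$ minimal. Its pole list is $P_0$, and $\rho$ is the largest modulus in $P_0$. Two kinds of input are considered.

**(R)** $u=h*w$, where $w_0,w_1,\dots$ are i.i.d. and sub-Gaussian, with zero mean and unit variance, and are independent of $v$. The real filter $h$ is summable and has no zero in $|\zeta|\le1$.

**(P)** $u$ is deterministic and periodic, with nonzero mean. It has at least $d+d_0$ nonzero discrete Fourier coefficients, where $d$ is the largest order fitted. This is the usual condition of persistent excitation.

**Definition 1** *Fix $\tau\ge0$ and margins $\mu_n\ge0$. A direct estimate $\hat g_d$ is any element of $\mathcal M_d(\mu_n)$, measurable in the data, with*

$$RSS(\hat g_d)\le\inf_{g\in\mathcal M_d(\mu_n)}RSS(g)+\tau.\tag{3}$$

The tolerance is included because the infimum may not be attained. Orders remain fixed as $n\to\infty$. We write $X_n\gtrsim_Pa_n$ if $a_n/X_n=O_P(1)$.

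## 3 The direct estimate

### 3.1 Random inputs

**Proposition 2** *Assume (R), $d\ge d_0+2$ and $0\le\mu_n\le n^{-\nu}$ for some $\nu>0$. Let*

$$K=\lfloor(d-d_0)/2\rfloor,\qquad N=(\mu_n+1/n)^{-1}.$$

*With probability tending to one, $\hat g_d$ has $K$ pairs of non-real poles $p_j,\bar p_j$ satisfying $1-|p_j|=O_P(1/N)$. Moreover,*

$$\|\hat g_d-f\|_\infty\gtrsim_P\sqrt{\frac{N\log n}{n}}.\tag{4}$$

*If $d-d_0$ is even, this rate is exact: $\|\hat g_d-f\|_1=O_P(\sqrt{N\log n/n})$.*

*In particular, when all stable models are allowed ($\mu_n=0$), we have $\|\hat g_d-f\|_\infty\gtrsim_P\sqrt{\log n}$ for every $d\ge d_0+2$.*

The next result gives the margin that must be imposed.

**Proposition 3** *Under the assumptions of Proposition 2, $\|\hat g_d-f\|_\infty\to0$ in probability if and only if $n\mu_n/\log n\to\infty$. In that case $\|\hat g_d-f\|_1=O_P(\sqrt{\log n/(n\mu_n)})$.*

**Remark 4** For $\mu_n=0$, any $H_\infty$ ball centered at $\hat g_d$ that contains the true system has diverging radius. No subsequent assessment of the model error can therefore yield a useful bound of this kind.

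### 3.2 Periodic inputs

**Proposition 5** *Assume (P), $d\ge d_0+2$ and $\mu_n=0$. There is a constant $C$ such that, with probability tending to one,*

$$\|\hat g_d-f\|_\infty\ge\sqrt n\,(\log n)^{-C}.$$

### 3.3 Order selection

Let $\hat d$ minimize

$$n\log RSS(\hat g_d)+2d\,\pi_n,\qquad 1\le d\le D.\tag{5}$$

AIC corresponds to $\pi_n=2$, and the Hannan–Quinn criterion to $\pi_n$ of order $\log\log n$.

**Proposition 6** *Assume (R) or (P), $\mu_n=0$, $D\ge d_0+2$ and $0\le\pi_n=o(\log n)$. With probability tending to one,*

$$\hat d\ge d_0+2\lfloor(D-d_0)/2\rfloor.$$

*Hence $\|\hat g_{\hat d}-f\|_\infty\to\infty$ in probability, and the lower bounds of Propositions 2 and 5 hold under (R) and (P), respectively.*

## 4 The two-step estimate

### 4.1 The projection step

Given a real summable sequence $\hat f$, choose

$$\tilde g_d\in\arg\min_{g\in\mathcal M_d(0)}\|\hat f-g\|_2.\tag{6}$$

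This is the projection of [15, Proposition 4] with unit weight. A minimizer exists [1]. Although (6) is a least squares problem over the same model set as (3) with $\mu_n=0$, it cannot create large peaks.

**Proposition 7** *For every $d\ge d_0$ there is a constant $C$, depending only on $f$ and $d$, such that $\|\tilde g_d-f\|_\infty\le C\|\hat f-f\|_\infty$ for every real summable $\hat f$.*

### 4.2 The stable spline step

We recall the discrete-time estimator of [15]. For hyperparameters $\xi=(\lambda,\beta,\bar\sigma)$ and $\gamma=\bar\sigma^2/\lambda^2$, it minimizes

$$RSS(g)+\gamma R_\beta(g),\tag{7}$$

where

$$R_\beta(g)=\inf\Big\{\int_0^1\phi''(x)^2dx:\ \phi(0)=0,\ \phi(e^{-\beta k})=g_k\text{ for all }k\ge0\Big\}.\tag{8}$$

The stable spline kernel is

$$\mathcal K_\beta(j,k)=\tfrac12e^{-\beta(j+k+\max(j,k))}-\tfrac16e^{-3\beta\max(j,k)}.$$

Let $M=\lambda^2T\mathcal K_\beta T^{\mathsf T}+\bar\sigma^2I$ and $x_\beta=T(e^{-\beta k})_k$. The hyperparameters minimize the negative log marginal likelihood $J$, given by

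$$2J(\xi)=\log\det M+\log(x_\beta^{\mathsf T}M^{-1}x_\beta)+\min_\theta(y-\theta x_\beta)^{\mathsf T}M^{-1}(y-\theta x_\beta).\tag{9}$$

**Proposition 8** *Assume (R). Let $\hat f$ minimize (7), with $\xi$ minimizing (9) over a fixed compact box in $(0,\infty)^3$. Suppose that the range of $\beta$ contains a value $\beta_0$ with $\rho e^{3\beta_0/2}<1$.*

*(i) For every $d\ge d_0$, both $\|\hat f-f\|_1$ and $\|\tilde g_d-f\|_\infty$ are $O_P(n^{-1/2}\log^{3/2}n)$.*

*(ii) If also $u=w$, then $\|\tilde g_{d_0}-\hat g_{d_0}\|_1=o_P(n^{-1/2})$. Here $\hat g_{d_0}$ is an exact minimizer of $RSS$ on $\mathcal M_{d_0}(0)$, which exists with probability tending to one.*

With white input, then, the two-step scheme loses nothing asymptotically at the true order. With two or more superfluous orders it converges at a nearly parametric rate, while the direct estimate diverges. Part (ii) is a plug-in property in the sense of [3]; unregularized counterparts are in [20,22].

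## 5 Examples

Section 6.2 of [15] uses white input, systems of order 30 and candidate orders up to 35. For any fixed stable system of minimal order 30, Proposition 6 shows that AIC asymptotically selects order 34 or 35. The selected model has two spurious resonances and an $H_\infty$ error of order at least $\sqrt{\log n}$. Under Proposition 8, the two-step estimate of order 35 is consistent.

Section 6.1 of [15] uses a square wave of period 10 with levels 0 and 1. With equal half-periods, it has nonzero mean and six nonzero Fourier coefficients. Proposition 5 therefore applies to a fourth-order fit of any stable second-order system.

These statements are asymptotic. They identify a mechanism consistent with the tables in [15], but they do not predict values at the sample sizes used there.

## 6 Conclusions

Under our assumptions, including the true system among the candidates does not make PEM with AIC reliable for robust control. With two superfluous orders, global maximization of the likelihood produces resonances of unbounded height. For the random inputs considered, there are two remedies. One is a stability margin much larger than $(\log n)/n$. The other is the two-step scheme of [15], which also retains a nearly parametric rate.

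The negative results concern global optimization, and a local search may stop elsewhere, as is common for ARMA likelihoods [23]. They do not apply to BIC, which asymptotically selects $d_0$ by the estimates in the proof of Proposition 6. We have not treated the direct estimate with one superfluous order, estimated noise models, feedback, continuous time, or the stable spline estimate under periodic inputs.

## Appendix

### Notation

By scaling, take $\sigma=1$. Put $\ell=\log n$, and abbreviate "with probability tending to one" as w.h.p. The positive constants $c,C$ do not depend on $n$ and may change from line to line. Throughout, $n$ is large, $D$ is the largest order fitted and $\mu=\mu_n$. Under (P), $N=n$. In all cases $c\ell\le\log N\le\ell$.

Let $\langle x,x'\rangle=\sum_tx_t\overline{x'_t}$ and $(Sg)_k=g_{k+1}$. The space $V_P$ is the kernel of $\prod_{p\in P}(S-p)$. Each model $g$ is considered together with a pole list $P$. We write $\Delta=g-f$ and define its *gain*

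$$\Gamma(g)=RSS(f)-RSS(g)=2\langle v,T\Delta\rangle-\|T\Delta\|^2.\tag{10}$$

Set

$$r=1-\frac1n,\quad\delta(p)=1-r|p|,\quad\|g\|_{[m]}^2=\sum_{k<m}|g_k|^2,\quad\|g\|_*^2=\sum_{k\ge0}r^{2k}|g_k|^2.$$

Then $\|g\|_*$ is the $L^2$ norm of the transfer function on $|\zeta|=r$, and $\|g\|_{[n]}\le4\|g\|_*$. Every admissible pole has $\delta(p)\ge1/(2N)$.

Under (R), let $\Omega=\{1,-1\}$. Under (P), let $\Omega$ consist of the solutions of $z^{2m}=1$, where $m$ is the period. In that case $u\in V_\Omega$, so $u*g\in V_{P\cup\Omega}$ for $g\in V_P$. Finally, let $d_*=3D+|\Omega|$, and let $\mathcal V$ be the union of the spaces $V_P$ with at most $d_*$ poles, all in $|p|\le1+1/(2n)$.

### Uniform estimates

**Lemma 9** *Let $g\in V_P$, where $P$ has at most $d_*$ poles, all of modulus at most $\varrho$. Let $s\ge1$ be an integer with $1/4\le\varrho^s\le2$. Then, for $j\ge0$,*

$$\Big(\sum_{i<s}|g_{i+js}|^2\Big)^{1/2}\le C(j+1)^{d_*-1}\varrho^{js}\|g\|_{[d_*s]}.\tag{11}$$

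*Consequently, for $g\in\mathcal V$ and $d_*\le m\le n$,*

$$\|g\|_*\le C(n/m)^{d_*}\|g\|_{[m]}.\tag{12}$$

*Proof.* The sequence $(g_{i+js})_j$ has the form (2) with poles $p^s$. Its numerator coefficients are bounded by a constant times the norm of its first $d_*$ terms. The $j$th coefficient of the reciprocal of its denominator is at most $(j+1)^{d_*-1}\varrho^{js}$ in modulus. Multiplying, squaring and summing over $i$ gives (11).

For (12), take $\varrho=1+1/(2n)$ and $s=\lfloor m/d_*\rfloor$. Sum the squares in (11) with weights $r^{2js}$, using $r\varrho\le1-1/(2n)$. ∎

The next lemma adapts the block small-ball method of [18].

**Lemma 10** *Under (R), for any fixed complex sequence $g$ and $1\le m\le n/2$,*

$$\mathbf P\big(\|Tg\|^2<cn\|g\|_{[m]}^2\big)\le e^{-cn/m}.$$

*Proof.* Let $x=Tg$ and $s=\|h*g\|_{[m]}$. Since $h$ has a bounded causal inverse, $s\ge c\|g\|_{[m]}$. We may assume $s>0$.

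Given $w_0,\dots,w_{t-m}$, the variable $x_t$ is a constant plus a centered variable with variance $s^2$ and fourth moment at most $Cs^4$. By the Paley–Zygmund inequality, the conditional expectation of $\exp(-|x_t|^2/s^2)$ is at most $e^{-c}$.

For each $i<m$, iterate this bound along $t=i+jm$, $1\le j<\lfloor n/m\rfloor$. There are at least $n/(3m)$ such times. Jensen's inequality over the $m$ offsets gives $\mathbf E\exp(-\|x\|^2/(ms^2))\le e^{-cn/m}$. Markov's inequality completes the proof. ∎

**Lemma 11** *Under (R), there are events $E_n$ determined by $u$, with $\mathbf P(E_n)\to1$, on which the following hold for all $g\in\mathcal V$, with $m_0=\lfloor cn/\ell\rfloor$:*

$$\max_{|\zeta|=1}\Big|\sum_{t<n}u_t\zeta^t\Big|\le\ell\sqrt n,\qquad\|Tg\|\ge c\sqrt n\,\|g\|_{[m_0]},\tag{13}$$

$$\ell^{-C}\sqrt n\,\|g\|_*\le\|Tg\|\le4\ell\sqrt n\,\|g\|_*.\tag{14}$$

*Under (R) or (P), w.h.p.,*

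$$|\langle v,x\rangle|\le C\sqrt\ell\,\|x\|\tag{15}$$

*for every $x$ consisting of the first $n$ terms of an element of $\mathcal V$. The same holds for every $x=Tg$ with $g$ having at most $3D$ poles, all in the closed unit disc.*

*Proof.* For fixed $\zeta$, the sum in (13) is sub-Gaussian with variance proxy $Cn$. A union bound on a grid of $Cn$ points, with Bernstein's inequality for polynomials, gives the first bound. It implies $\|Tg\|\le\ell\sqrt n\|g\|_{[n]}$ for every sequence $g$.

Normalize $g\in\mathcal V$ by $\|g\|_{[d_*]}=1$. Its first $n$ terms are $n^C$-Lipschitz functions of its poles and initial values. The normalized sequences therefore have an $n^{-2}$-net in $\|\cdot\|_{[n]}$ with at most $n^C$ elements.

Apply Lemma 10 on this net with $m=m_0$, taking the constant in $m_0$ small enough for a union bound. Passing to the net changes $Tg$ by at most $\ell n^{-3/2}$, so (13) follows. Together with (12), this gives (14).

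Gaussian tail bounds on the same net, conditionally on $u$, give (15). The approximation error is negligible because $\|v\|\le2\sqrt n$ w.h.p. Under (P), the claim for $x=Tg$ follows from $u*g\in\mathcal V$. ∎

Fix $\rho_0$ with $\max(\rho,1/2)<\rho_0<1$.

**Lemma 12** *Under (R) or (P), w.h.p., every stable model $g$ of order at most $D$ satisfies*

$$\|T\Delta\|\ge c\sqrt n\,\|\Delta\|_{[d_*]}.\tag{16}$$

*If also $\Gamma(g)\ge-\sqrt n$, its list contains at least $d_0$ poles of modulus less than $\rho_0$.*

*Proof.* Under (R), (16) follows from (13). Under (P), let $Q=\Delta\prod_{p\in P\cup P_0}(1-p\zeta)$, a polynomial of degree less than $D+d_0$. Persistent excitation gives $\|TQ\|\ge c\sqrt n\|Q\|_2$. Causality gives $\|TQ\|\le C\|T\Delta\|$ and $\|\Delta\|_{[d_*]}\le C\|Q\|_2$. This proves (16).

If $\Gamma(g)\ge-\sqrt n$, then (10), (15) and (16) give $\|\Delta\|_{[d_*]}\le Cn^{-1/4}$. Hence the first $d_0$ terms of

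$$\prod_{p\in P}(S-p)f=-\prod_{p\in P}(S-p)\Delta$$

are $O(n^{-1/4})$. The lists in the closed unit disc with fewer than $d_0$ points of modulus less than $\rho_0$ form a compact set. For such a list, minimality of $d_0$ makes the left side a nonzero element of $V_{P_0}$. The norm of its first $d_0$ terms is thus bounded away from zero on this set, which excludes these lists. ∎

### A first localization of the poles

**Definition 13** *Let $a>0$. A model in $\mathcal M_d(\mu)$ is $a$-regular if its list contains $K$ pairs $p_j,\bar p_j$ with $\operatorname{Im}p_j>0$ and $\delta(p_j)\le\ell^a/N$, such that each $p_j$ is at distance at least $\ell^{-a}$ from the rest of the list, from $P_0$ and from $\Omega$.*

A regular model has a partial fraction decomposition

$$g_k=g_k^\circ+\sum_{j=1}^K2\operatorname{Re}(\vartheta_jp_j^k),\qquad g^\circ\in\mathcal M_{d-2K}(\mu).\tag{17}$$

Its error satisfies

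$$\|\Delta\|_\infty\ge\frac{|\vartheta_1|}{4(1-|p_1|)}.\tag{18}$$

To see this, multiply the rational function $\sum_k\Delta_kz^{-k-1}$ by $\prod_{q\in P\cup P_0}(z-q)/(1-\bar qz)$. The result is holomorphic on the closed unit disc, with maximum modulus $\|\Delta\|_\infty$. At $p_1$ its modulus is $|\vartheta_1|/(1-|p_1|^2)$ times the moduli of the other factors. Each of these has square

$$1-\frac{(1-|p_1|^2)(1-|q|^2)}{|1-\bar qp_1|^2}\ge1-\frac{2\ell^{3a}}N,$$

because $|1-\bar qp|\ge|p-q|$ in the closed unit disc. This proves (18).

**Lemma 14** *Assume (R) or (P), and let $d_0\le d\le D$. There is a constant $C_1$ such that, for each fixed $a>0$, w.h.p.,*

$$\Gamma(g)\le2K\log N+C_1\log\ell\qquad\text{for all }g\in\mathcal M_d(\mu).$$

*If $K\ge1$, then $C_1$ can be replaced by $C_1-a$ for all models that are not $a$-regular.*

*Proof.* By Lemma 12, it suffices to consider lists with at least $d_0$ poles of modulus less than $\rho_0$. Such a list has at most $K$ non-real pairs outside that disc.

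*Counting.* Let $\epsilon=\ell^{-C_2}$, with $C_2$ chosen below independently of $a$. Round the modulus of each pole down to a grid on which $\delta$ is geometric with ratio $1+\epsilon$. Then round its argument to a symmetric grid that contains $0$ and $\pi$ and has step comparable to $\epsilon\delta$. This gives a map $p\mapsto p'$ that commutes with conjugation and satisfies $|p-p'|\le C\epsilon\delta(p')$.

There are at most $C\ell/\epsilon$ circles, each with at most $C/(\epsilon\delta)$ points. Hence the number of values of $p'$ is at most

- $N\ell^C$ in all;
- $\ell^C$ if $p$ is real or $|p|<\rho_0$;
- $N\ell^{C-a}$ if $\delta(p)>\ell^a/N$;
- $N\ell^{C-a}$ if $\delta(p)\le\ell^a/N$ and $p$ lies within $2\ell^{-a}$ of a given point.

Here $C$ does not depend on $a$. There are thus at most $N^K\ell^C$ rounded lists.

Suppose the model is not regular. Then it has fewer than $K$ outer pairs, or an outer pair with $\delta>\ell^a/N$, or an outer pole within $2\ell^{-a}$ of $\Omega$ or of another rounded outer pole. These cases give at most $N^K\ell^{C-a}$ rounded lists.

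*Effect of rounding.* Define the real sequence

$$\Delta'=\Delta\prod_{p\in P}\frac{1-p\zeta}{1-p'\zeta}\in V_{P'\cup P_0}.$$

The multiplier is $1+O(\epsilon)$ on $|\zeta|=r$. Apply (14) under (R). Under (P), apply (12) to $u*\Delta$ with $m=n$. For $C_2$ large, both give

$$\|T(\Delta-\Delta')\|\le\ell^{-2}\|T\Delta\|.$$

Let $\Pi$ be the orthogonal projection onto the image under $T$ of the real elements of $V_{P'\cup P_0}$. By (15), $\|\Pi v\|\le C\sqrt\ell$ and

$$\langle v,T\Delta\rangle\le\big(\|\Pi v\|+C\ell^{-3/2}\big)\|T\Delta\|.$$

Therefore $\Gamma(g)\le\|\Pi v\|^2+1$. Given $u$, the variable $\|\Pi v\|^2$ is chi-square with at most $d_*$ degrees of freedom. Its tail at $x\ge1$ is at most $Cx^{d_*}e^{-x/2}$. Union bounds over the two families of rounded lists prove the lemma. ∎

### The gain of one resonance

This subsection assumes (R). Define

$$\Phi_p=T(p^k)_k,\qquad\psi_p=\frac{\Phi_p}{\|\Phi_p\|},\qquad Z(p)=\langle\psi_p,v\rangle,\qquad x_n=\log N+\log\ell.$$

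**Lemma 15** *Fix $a$. Let $|p|\le1$ and $\delta(p)\le\ell^a/N$. Let $g\in V_P$, where $P$ has at most $d_*$ poles, all in the closed unit disc and at distance at least $\ell^{-a}$ from $p$. On $E_n$,*

$$|\langle Tg,\psi_p\rangle|\le N^{-1/3}\|Tg\|.$$

*Proof.* For any sequence $g'$, we have

$$(Tg')_t-g'_0u_t=(TSg')_{t-1},\qquad\Phi_p(t)-u_t=p\Phi_p(t-1),$$

with zero values at time $-1$. Multiply the first relation by the conjugate of the second and sum over $t<n$:

$$\begin{aligned}\langle T(I-\bar pS)g',\Phi_p\rangle={}&g'_0\langle u,\Phi_p\rangle+\langle Tg',u\rangle-g'_0\|u\|^2\\&-\bar p\,(TSg')_{n-1}\overline{\Phi_p(n-1)}.\end{aligned}\tag{19}$$

By (13), Parseval's identity and the maximum principle, $\|u\|$ and $|\Phi_p(n-1)|$ are at most $\ell\sqrt n$. Also,

$$|\langle\Phi_p,u\rangle|\le\frac1{2\pi}\int_0^{2\pi}\Big|\sum_{t<n}u_te^{\mathrm it\theta}\Big|^2\Big|\sum_{k<n}p^ke^{\mathrm ik\theta}\Big|\,d\theta\le C\ell^3n.$$

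The right side of (19) is thus at most $C\ell^3n\|g'\|_*$ in modulus.

On $(V_P,\|\cdot\|_*)$, the operator $I-\bar pS$ has norm at most 3. Its eigenvalues $1-\bar pq$, $q\in P$, have modulus at least $\ell^{-a}$. Its inverse therefore has norm at most $C\ell^{ad_*}$.

Take $g'=(I-\bar pS)^{-1}g$. Since $\|(p^k)\|_*^2\ge1/(2\delta(p))$, (14) bounds $|\langle Tg,\psi_p\rangle|/\|Tg\|$ by a fixed power of $\ell$ times $N^{-1/2}$. ∎

For $1/2\le|z|\le1$, call $W=\{p:|p-z|\le\delta_W/4\}$ a *cell*, where $\delta_W=\delta(z)$. Let $\kappa_W$ be the least $\kappa\ge1$ such that

$$\|\Phi_p\|\le\kappa\sqrt{n/\delta_W}\qquad\text{for }|p-z|\le\delta_W/3,$$

$$\|\alpha\Phi_p+\alpha'\delta_W\partial_p\Phi_p\|\ge\kappa^{-1}\sqrt{n/\delta_W}\qquad\text{for }p\in W,\ |\alpha|^2+|\alpha'|^2=1.$$

**Lemma 16** *Uniformly over cells, $\mathbf E[\kappa_W^5\mathbf 1_{E_n}]\le C$.*

*Proof.* Write $\delta=\delta_W$. On the disc $|p-z|\le\delta/2$, we have $|p|\le1+1/(2n)$ and $\delta/2\le\delta(p)\le3\delta/2$. Sub-Gaussian moment bounds give $\mathbf E\|\Phi_p\|^6\le C(n/\delta)^3$ there. Since $\|\Phi_p\|^6$ is subharmonic, the first condition fails at $\kappa=s$ with probability at most $Cs^{-6}$.

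When it holds, Cauchy's estimates show that the left side of the second condition, divided by $\sqrt{n/\delta}$, is $Cs$-Lipschitz in $(p/\delta,\alpha,\alpha')$. It then suffices to bound this ratio below by $2/s$ on a net of $Cs^{10}$ points.

In the norm $\|\cdot\|_*$, the Gram matrix of $(p^k)$ and $(\delta kp^{k-1})$ has trace at most $C/\delta$ and determinant $r^2\delta^2(1-r^2|p|^2)^{-4}\ge c/\delta^2$. Each sequence $g=(\alpha p^k+\alpha'\delta kp^{k-1})$ therefore satisfies $\|g\|_*^2\ge c/\delta$.

For $C\le s\le n$, apply (12) and Lemma 10 with $m=\lfloor ns^{-1/(2d_*)}\rfloor$. At each net point the ratio is at least $cs^{-1/2}\ge2/s$, except with probability $\exp(-cs^{1/(2d_*)})$.

Hence $\mathbf P(\kappa_W>s)\le Cs^{-6}$ for $1\le s\le n$. On $E_n$, (14) gives $\kappa_W\le\ell^C$. Integrating the tail proves the lemma. ∎

For fixed $a>0$, let

$$\mathcal R=\{p:\ |p|<1-\mu,\ \delta(p)\le\ell^a/N,\ \operatorname{Im}p\ge\ell^{-a}/2\}.$$

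On $E_n$, Lemma 15 gives $|\langle\bar\psi_q,\psi_p\rangle|\le N^{-1/3}$ for $p,q\in\mathcal R$. Let $e(p,\theta)$ be the unit vector along $\operatorname{Re}(e^{\mathrm i\theta}\psi_p)$. Given $u$, the variables $X(p,\theta)=\langle v,e(p,\theta)\rangle$ are standard Gaussian, and

$$\begin{aligned}\operatorname{Cov}\big(X(p,\theta),X(q,\theta')\big)&=\operatorname{Re}\langle e^{\mathrm i\theta}\psi_p,e^{\mathrm i\theta'}\psi_q\rangle+O(N^{-1/3}),\\ \max_\theta X(p,\theta)&=\sqrt2\,|Z(p)|\,\big(1+O(N^{-1/3})\big).\end{aligned}\tag{20}$$

Write $\Psi$ for the standard Gaussian tail. The next proof uses the classical second-moment technique for Gaussian extremes; see [9].

**Lemma 17** *Let $I\subset(0,\pi)$ be a closed interval of positive length, and let $\eta>0$. There is a constant $b$ such that, with probability at least $1-\eta$ for large $n$, some $p\in\mathcal R$ satisfies $\arg p\in I$ and $|Z(p)|^2\ge x_n-b$.*

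*Proof.* Take cells $W_i$ centered at $z_i=(1-4/N)e^{\mathrm i\omega_i}$, where the $\omega_i$ run through the middle half of $I$ with spacing $\Lambda/N$. The constant $\Lambda\ge10$ is chosen below. These cells lie in $\mathcal R$ and have $4/N\le\delta_{W_i}\le5/N$.

*Good cells.* Call a cell good if $\kappa_{W_i}\le s$ and, throughout the cell, $\|u\|^2$, $|\langle\Phi_p,u\rangle|$ and $|\Phi_p(n-1)|^2$ are at most $sn$.

For $|p|\le1$, each of these three variables has mean at most $Cn$. This is immediate for the first and third. The second is $|w^{\mathsf T}H^{\mathsf T}FHw|$, where $H$ and $F$ are the triangular Toeplitz matrices of $h$ and $(p^k)$. The matrix $H^{\mathsf T}FH$ has absolute trace and Frobenius norm at most $n\|h\|_1^2$, which gives the bound.

Subharmonicity extends these bounds to the suprema over a cell. With Lemma 16, a cell is bad with probability at most $C/s+o(1)$. Choose $s$ so large that, with probability at least $1-\eta/2$, the event $E_n$ holds and at least half of the cells are good. Condition on such an input. Constants may now depend on $s$.

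*Correlations.* Take $g'=(q^k)$ in (19). For $p$ and $q$ in different good cells $W_i$ and $W_j$, this gives

$$|\langle\psi_q,\psi_p\rangle|\le\frac{C}{\Lambda|i-j|}\le\frac1{2|i-j|},$$

once $\Lambda$ is large.

Now let $p,q$ lie in one good cell, with $N|p-q|$ below a small constant. Taylor's formula and the definition of $\kappa_W$ give

$$\operatorname{dist}(\psi_q,\mathbb C\psi_p)\ge cN|p-q|,\qquad\|\psi_p-\psi_q\|\le CN|p-q|.$$

For $|\theta-\theta'|\le1$, it follows that

$$\|e^{\mathrm i\theta}\psi_p-e^{\mathrm i\theta'}\psi_q\|^2\ge c\big(N^2|p-q|^2+|\theta-\theta'|^2\big).$$

In each good cell take the lattice

$$p=z_i+\frac{j_1+\mathrm ij_2}{N\sqrt\ell},\qquad\theta=\frac{j_3}{\sqrt\ell},\qquad0\le j_1,j_2,j_3\le\epsilon\sqrt\ell,$$

with a small fixed $\epsilon$. By (20), two points of this lattice, with indices $\mathbf j,\mathbf j'\in\mathbb Z^3$, have correlation at most $1-c|\mathbf j-\mathbf j'|^2/\ell$.

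*Second moment.* Let $Y$ count the lattice points with $X>t$, where $t^2=2(x_n-b)+1$. There are at least $cN\ell^{3/2}$ points, so $\mathbf EY\ge ce^b$. For standard Gaussian variables with correlation $\varrho$, bounding the tail of their sum gives

$$\mathbf P(X>t,X'>t)\le\Psi(t)e^{-t^2(1-\varrho)/4}.$$

Pairs in the same cell thus contribute at most $C\,\mathbf EY$ to $\operatorname{Var}Y$. Pairs in different cells with $|i-j|\le\ell^2$ contribute at most $\ell^4e^{-t^2/10}\mathbf EY=o(\mathbf EY)$.

All other pairs have $|\varrho|\le\ell^{-2}$. The derivative of the joint tail with respect to $\varrho$ is the joint density at $(t,t)$. The covariance of the two indicators is therefore at most

$$|\varrho|e^{-t^2/(1+|\varrho|)}=o(\Psi(t)^2).$$

Chebyshev's inequality gives $\mathbf P(Y=0)\le Ce^{-b}+o(1)$. Take $b$ large and use (20). ∎

We next use the following case of Talagrand's bound [19, Theorem 2.4]. Let $X$ be a centered separable Gaussian process with unit variance. Suppose its covering numbers in the canonical metric are at most $Y\epsilon^{-3}$ for $\epsilon<\epsilon_0\le1$, where $Y>1$. Then, with $C$ universal,

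$$\mathbf P(\sup X\ge t)\le CYt^3\Psi(t)\qquad\text{for }t\ge3/\epsilon_0.$$

**Lemma 18** *Fix $b$ and $L\ge1$. Except with probability $Ce^b/L+o(1)$, where $C$ is independent of $b$ and $L$, every $p\in\mathcal R$ with $|Z(p)|^2\ge x_n-b$ satisfies*

$$L^{-1}\le N(1-|p|)\le2L,\qquad L^{-3/2}\le\frac{\|\Phi_p\|}{\sqrt{nN}}\le2L.\tag{21}$$

*Proof.* Cover the annulus $1/2\le|p|\le1-\mu$ by cells centered in it, using $O(1/\delta)$ cells at each dyadic scale $\delta$. There are at most $CN$ cells, and at most $CN/L$ of them have $N\delta_W\ge L$.

A point violating (21) lies in a cell with $N\delta_W\ge L$, in a cell with $\kappa_W\ge L$, or in the layer $1-|p|<1/(LN)$.

Work on $E_n$. On $W\cap\mathcal R$, the vector $e(p,\theta)$ is $C\kappa_W^2$-Lipschitz in $p/\delta_W$ and $C$-Lipschitz in $\theta$. These vectors are thus covered by $C\kappa_W^4\epsilon^{-3}$ balls of radius $\epsilon$. For $\epsilon<1/L$, those coming from the layer need only $C\kappa_W^4L^{-1}\epsilon^{-3}$ balls.

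For $\epsilon<1/L$, the vectors of all violating points are therefore covered by $Y\epsilon^{-3}$ balls, where

$$Y=2+C\sum_W\kappa_W^4\big(\mathbf 1_{\{N\delta_W\ge L\}}+\mathbf 1_{\{\kappa_W\ge L\}}+L^{-1}\big).$$

Lemma 16 gives $\mathbf E[Y\mathbf 1_{E_n}]\le CN/L$. Apply Talagrand's bound conditionally on $u$, with $t^2=2(x_n-b)-1$. Since $t^3\Psi(t)\le Ce^b/N$, the claim follows from (20). ∎

### Proof of Proposition 2

Take $a=C_1+1$. For a regular model (17), put $\alpha_j=\vartheta_j\|\Phi_{p_j}\|$. Then

$$T\Delta=T(g^\circ-f)+\sum_j\big(\alpha_j\psi_{p_j}+\overline{\alpha_j\psi_{p_j}}\big).$$

By Lemma 15, the normalized inner products between these $2K+1$ terms are at most $N^{-1/3}$ in modulus. Completing squares in (10) gives

$$\Gamma(g)=\Gamma(g^\circ)+2\sum_j\Big(|Z(p_j)|^2-|\alpha_j-\overline{Z(p_j)}|^2\Big)+O\big(N^{-1/3}\|T\Delta\|^2\big).\tag{22}$$

By (15) and this near-orthogonality, every model used below has $\|T\Delta\|^2=O(\ell)$. The remainder is then $o(1)$.

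*The estimate is regular.* Fix $K+1$ disjoint closed intervals of positive length in $(0,\pi)$. By Lemma 17, with probability as close to one as desired, each contains the argument of a point $q\in\mathcal R$ with $|Z(q)|^2\ge x_n-b$.

Add resonances at $K$ of these points to $f$, with amplitudes $\alpha=\overline{Z(q)}$. By (22), the resulting model has gain at least $2K(x_n-b)-o(1)$. By (3) and Lemma 14, $\hat g_d$ is regular. By Lemma 12, each pole of its component $g^\circ$ is real or has modulus less than $\rho_0$.

*Each resonance has nearly maximal gain.* One of the $K+1$ intervals is at a fixed positive distance from all the arguments of $p_1,\dots,p_K$. Replace the $j$th resonance of $\hat g_d$ by the resonance chosen in that interval. The new model is regular, so (3) and (22) give

$$|Z(p_j)|^2\ge x_n-b-\tau-1.$$

Replacing only $\alpha_j$ by $\overline{Z(p_j)}$ gives $|\alpha_j-\overline{Z(p_j)}|^2\le\tau+1$. With (15), we obtain $c\sqrt\ell\le|\alpha_j|\le C\sqrt\ell$.

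*Height of the resonances.* By Lemma 18, for $L$ large, all the $p_j$ satisfy (21) with probability as close to one as desired. This locates the poles. It also shows that $|\vartheta_j|/(1-|p_j|)$ lies between two positive constant multiples of $\sqrt{N\ell/n}$. Now (18) proves (4).

If $d-d_0$ is even, all poles of $g^\circ$ have modulus less than $\rho_0$. Since $\|T(g^\circ-f)\|\le C\sqrt\ell$, (16) and (11) with $s=1$ give $\|g^\circ-f\|_1\le C\sqrt{\ell/n}$. The $j$th resonance has $\|\cdot\|_1$ norm at most $2|\vartheta_j|/(1-|p_j|)$. This proves the upper bound. ∎

### Proof of Proposition 3

If $n\mu_n/\ell$ is bounded along a subsequence, the right side of (4) is bounded below along it. Consistency then fails.

Suppose that $n\mu_n/\ell\to\infty$. Since $\Gamma(\hat g_d)\ge-\tau$, (15) and (13) give $\|\Delta\|_{[m_0]}\le C\sqrt{\ell/n}$ w.h.p. Apply (11) with $\varrho=1-\mu$ and $s=\lceil1/\mu\rceil$, noting that $d_*s\le m_0$ for large $n$. The Cauchy–Schwarz inequality on each block gives

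$$\|\Delta\|_1\le C\sqrt s\,\|\Delta\|_{[m_0]}\le C\sqrt{\ell/(n\mu)}.\qquad∎$$

### Proof of Proposition 5

*A model with large gain.* Let $\bar u\ne0$ be the mean of $u$, and define

$$g_k^\omega=\sin((k+1)\omega)-\sin(k\omega).$$

This is a sinusoid of amplitude at most $\omega$. Summing geometric series for the nonzero frequencies of $u$ gives, uniformly in $t$ for small $\omega$,

$$(Tg^\omega)_t=\bar u\sin((t+1)\omega)+O(\omega).$$

There are at least $cn/\ell$ frequencies $\omega\in(2\pi/n)\mathbb Z$ in $[1/\ell,2/\ell]$. Their sine vectors are orthogonal, so the normalized components of $v$ along them are independent standard Gaussians. W.h.p., at least $K$ of these components have square at least $2\ell-4\log\ell$.

Add the corresponding $K$ sequences $g^\omega$ to $f$, scaled so that their main terms reproduce these components of $v$. The scale factors are $O(\sqrt{\ell/n})$. The remainder in the output has norm $O(\ell^{-1/2})$ and consists of the first $n$ terms of an element of $\mathcal V$. By (15), it changes the gain by $O(1)$.

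The added poles lie on the unit circle, but the model is a limit of stable ones. Therefore, w.h.p.,

$$\Gamma(\hat g_d)\ge2K\ell-C\log\ell.\tag{23}$$

*Height of a resonance.* By (23) and Lemma 14, $\hat g_d$ is $a$-regular for a large fixed $a$. Delete its first resonance to obtain $g'\in\mathcal M_{d-2}(0)$, and put $x=T(\hat g_d-g')$. Lemma 14 at order $d-2$, together with (23) and (15), gives

$$\ell\le\Gamma(\hat g_d)-\Gamma(g')=2\langle v-T\Delta,x\rangle+\|x\|^2\le C\sqrt\ell\,\|x\|+\|x\|^2.$$

Hence $\|x\|\ge1$. Since $p_1$ is at distance at least $\ell^{-a}$ from $\Omega$, the entries of $T(p_1^k)_k$ are $O(\ell^a)$. Thus $|\vartheta_1|\ge c\ell^{-a}n^{-1/2}$. As $1-|p_1|\le\ell^a/n$, (18) yields $\|\Delta\|_\infty\ge c\ell^{-2a}\sqrt n$. ∎

### Proof of Proposition 6

Lemma 14 and the lower bounds on the gain proved above show that, w.h.p.,

$$\Gamma(\hat g_d)=2\lfloor(d-d_0)/2\rfloor\ell+O(\log\ell),\qquad d_0\le d\le D.$$

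For $d<d_0$, Lemma 12 gives $\Gamma(\hat g_d)<-\sqrt n$.

Up to a term independent of $d$, the criterion (5) equals $n\log(1-\Gamma(\hat g_d)/\|v\|^2)+2d\pi_n$. Since $\|v\|^2/n\to1$, this is $-2\lfloor(d-d_0)/2\rfloor\ell+o_P(\ell)$ for $d\ge d_0$, and at least $\sqrt n/2$ w.h.p. for $d<d_0$. Hence, w.h.p., $\hat d$ maximizes $\lfloor(d-d_0)/2\rfloor$. Proposition 2 or 5 applies to each of the at most two maximizers. ∎

### Proof of Proposition 7

Let $P$ be the pole list of $\tilde g_d$, and let $\Pi$ be the orthogonal projection onto $V_P$. Optimality of the numerator gives $\tilde g_d=\Pi\hat f$. Set

$$b_p(\zeta)=\frac{\zeta-\bar p}{1-p\zeta},\qquad\Theta=\prod_{p\in P}b_p.$$

The space $V_P$ is the orthogonal complement of $\Theta H^2$ in the Hardy space $H^2$ [13]. Thus $(I-\Pi)F=\Theta\,LF$, where $L=\prod_{p\in P}L_p$ and $L_p=(S-p)(I-\bar pS)^{-1}$ is the adjoint of multiplication by $b_p$.

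The same formula for one pole reads

$$b_pL_pF=F-\frac{(1-|p|^2)F(\bar p)}{1-p\zeta}.$$

It gives $\|L_pF\|_\infty\le3\|F\|_\infty$. Hence $\|\Pi F\|_\infty\le(1+3^d)\|F\|_\infty$, wherever the poles lie in the unit disc.

Each $L_p$ preserves the fixed finite-dimensional space $V_{P_0}$, on which all norms are equivalent. Therefore

$$\|(I-\Pi)f\|_\infty=\|Lf\|_\infty\le C\|Lf\|_2=C\|(I-\Pi)f\|_2\le C\|f-\tilde g_d\|_2.$$

Since $f$ is a candidate in (6), $\|f-\tilde g_d\|_2\le2\|\hat f-f\|_2$. The result follows from $\tilde g_d-f=\Pi(\hat f-f)-(I-\Pi)f$. ∎

### Proof of Proposition 8

Uniformly over the box,

$$|g_k-g_0e^{-\beta k}|\le e^{-\beta k}R_\beta(g)^{1/2},\qquad R_\beta(g)\le C\sum_ke^{3\beta k}g_k^2.\tag{24}$$

For the first inequality, $g_ke^{\beta k}$ and $g_0$ are averages of $\phi'$, whose oscillation is at most $(\int\phi''^2)^{1/2}$. For the second, interpolate with disjoint smooth bumps of width $ce^{-\beta k}$ centered at $e^{-\beta k}$.

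*Part (i).* Work on $E_n$, and put $M_1=M/\bar\sigma^2$. Then

$$2J=(n-1)\log\bar\sigma^2+\log\det M_1+\log(x_\beta^{\mathsf T}M_1^{-1}x_\beta)+\bar\sigma^{-2}\min_g\big[RSS(g)+\gamma R_\beta(g)\big].$$

The $j$th eigenvalue of $\mathcal K_\beta$, counted from zero, is at most $\sum_{k\ge j}\mathcal K_\beta(k,k)\le Ce^{-3\beta j}$. Since $\|T\|\le\ell\sqrt n$, we get $0\le\log\det M_1\le C\ell^2$. By (13), $c\sqrt n\le\|x_\beta\|\le C\ell\sqrt n$, so the third term is $O(\ell)$.

Compare $\hat\beta$ with $\beta_0$, keeping the other two hyperparameters at their estimated values. Since $R_{\beta_0}(f)<\infty$ by (24),

$$\hat\gamma R_{\hat\beta}(\hat f)\le\Gamma(\hat f)+C\ell^2.\tag{25}$$

W.h.p., $\Gamma(\hat f)\le\|v\|^2\le2n$. Thus $R_{\hat\beta}(\hat f)\le Cn$ and $\|T\hat f\|\le C\ell\sqrt n$. The first inequality in (24) and the lower bound on $\|x_\beta\|$ give

$$|\hat f_k|\le C\ell\sqrt n\,e^{-\hat\beta k}.$$

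Consequently $\Delta=\hat f-f$ satisfies $\|\Delta-\Delta'\|_1\le n^{-2}$, where $\Delta'$ is its truncation to $m_1=\lceil C\ell\rceil$ terms.

W.h.p., every sequence $g$ supported on the first $m_1$ lags satisfies

$$\|Tg\|\ge c\sqrt n\,\|g\|_2,\qquad|\langle v,Tg\rangle|\le\ell\|Tg\|.$$

The first bound follows from Lemma 10 with $m=m_1$, applied on an $n^{-1}$-net of the unit sphere with at most $e^{C\ell^2}$ points. The second is a chi-square tail bound. Now (25) gives

$$-C\ell^2\le\Gamma(\hat f)\le2\ell\|T\Delta'\|-\|T\Delta'\|^2+1.$$

Hence $\|T\Delta'\|\le C\ell$, and

$$\|\Delta\|_2\le\frac{C\ell}{\sqrt n},\qquad\|\Delta\|_1\le\frac{C\ell^{3/2}}{\sqrt n},\qquad R_{\hat\beta}(\hat f)\le C\ell^2.\tag{26}$$

Proposition 7 completes part (i).

*Part (ii).* By minimality, the $d_0\times d_0$ Hankel matrix of $f$ is nonsingular. The first $2d_0$ impulse response coefficients are therefore smooth coordinates on $\mathcal M_{d_0}(0)$ near $f$, with respect to the norm $\|\cdot\|_1$. The tangent space $\mathcal T$ at $f$ consists of exponentially decaying sequences. Let $\Pi_{\mathcal T}$ be the orthogonal projection onto it. The stationarity conditions of (6) give

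$$\|\tilde g_{d_0}-f-\Pi_{\mathcal T}\Delta\|_1=O(\|\Delta\|_2^2).$$

Fix $\chi\in\mathcal T$. Let $\chi'$ be its truncation to $\lfloor\ell/(6\beta_{\max})\rfloor$ terms, where $\beta_{\max}$ is the largest $\beta$ in the box. Then $R_{\hat\beta}(\chi')\le C\sqrt n$ and $\|\chi-\chi'\|_1\le n^{-c}$. The normal equation of (7), the Cauchy–Schwarz inequality for $R_{\hat\beta}$, and (26) give

$$|\langle v-T\Delta,T\chi'\rangle|\le C\ell n^{1/4}.$$

For white input, the restriction of $T^{\mathsf T}T-nI$ to the first $O(\ell)$ lags has Frobenius norm $O_P(\ell\sqrt n)$. It follows that $n\langle\Delta,\chi\rangle=\langle v,T\chi\rangle+o_P(\sqrt n)$. Since $\mathcal T$ is finite-dimensional,

$$\tilde g_{d_0}=f+n^{-1}\Pi_{\mathcal T}T^{\mathsf T}v+o_P(n^{-1/2}).$$

By (15) and (16), w.h.p. all models of order $d_0$ with nonnegative gain lie within $O(\sqrt{\ell/n})$ of $f$ in the above coordinates. The minimum of $RSS$ is thus attained at an interior point. The classical expansion of its normal equations [11, Chapter 9] gives the same expression for $\hat g_{d_0}$. ∎
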